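# A Short Convergence Proof for ADMM with Generative Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Latorre, Eftekhari and Cevher (2019) studied a linearized ADMM for minimizing a convex function over the range of a nonlinear generator. Their main theorem asserts linear convergence to a neighborhood of a solution. We give a short proof from a single inequality, which treats the two primal updates as one approximate proximal step. The printed theorem needs two corrections, one to a coefficient and one to a curvature constant, and we give a counterexample for each. Apart from these corrections, we recover its bounds with the original constants, under weaker conditions on the primal step sizes and with no separate upper bound on the dual step size.

## 1 Introduction

A trained generator $G:\mathbb R^s\to\mathbb R^d$ can serve as a prior in inverse problems such as denoising and compressive sensing (Bora et al., 2017). Recovering a signal then amounts to solving

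$$
\min_{w,z}\ F(w,z):=L(w)+R(w)+H(z)\qquad\text{subject to}\qquad w=G(z). \tag{1}
$$

Here $L,R,H$ are real-valued and convex, and $L$ and $G$ are differentiable. The difficulty lies in the nonlinear constraint.

Latorre, Eftekhari and Cevher (2019), henceforth LEC, proposed a linearized Alternating Direction Method of Multipliers (ADMM) for (1). Their Theorem 1 bounds its error and its feasibility gap by a geometrically decaying term plus a constant. The proof, in their Appendices C–E, tracks the augmented Lagrangian as the dual variable moves. It compares each iterate with a point on a segment toward the solution, selects that point by an iteration-dependent square-root formula, and treats two cases under a threshold assumption on the error.

This note makes three contributions.

**1. A short proof:** We prove one inequality that holds at every comparison point, and evaluate it at the solution and at the previous iterate. This gives two scalar linear recursions. There is no segment, threshold or case distinction, and no result of LEC is assumed.

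**2. Weaker conditions:** The dual variables enter only as a bounded perturbation, so their step size needs no separate restriction. The condition that couples the two primal step sizes also disappears.

**3. Two necessary corrections:** The theorem of LEC is false exactly as printed. The coefficient $2$ in its error bound must be replaced, during an initial phase, by a condition number. One of its curvature constants must also include the size of the feasibility gap. We prove the whole theorem with these two changes and show that neither can be omitted.

## 2 Algorithm

All norms are Euclidean. Write $v=(w,z)$ and $A(v)=w-G(z)$. For $\rho>0$, set

$$
\mathcal L_\rho(w,z,\lambda)=L(w)+\langle\lambda,A(v)\rangle+\frac\rho2\|A(v)\|^2. \tag{2}
$$

Given $(w_0,z_0,\lambda_0)$ and step sizes $\alpha,\beta,\sigma_0>0$, Algorithm 1 of LEC iterates

$$
\begin{aligned}
z_{t+1}&=\operatorname{prox}_{\beta H}\big(z_t-\beta\nabla_z\mathcal L_\rho(w_t,z_t,\lambda_t)\big),\\
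w_{t+1}&=\operatorname{prox}_{\alpha R}\big(w_t-\alpha\nabla_w\mathcal L_\rho(w_t,z_{t+1},\lambda_t)\big),\\
\lambda_{t+1}&=\lambda_t+\sigma_{t+1}A_{t+1},
\end{aligned} \tag{3}
$$

where $A_t=A(v_t)$ and $\sigma_t=\sigma_0/\max\{1,\|A_t\|\,t\log^2(t+1)\}$. With $c=\sum_{t\ge1}1/(t\log^2(t+1))<\infty$, summing the dual increments gives

$$
\|\lambda_t-\lambda_0\|\le c\sigma_0,\qquad \|\lambda_t\|\le\lambda_{\max}:=\|\lambda_0\|+c\sigma_0. \tag{4}
$$

The convergence proof uses nothing else about the dual update.

We index $\sigma_t$ as in Appendix D of LEC. Their pseudocode shifts the index by one, so that the first denominator vanishes. If that step is read as $\sigma_1=\sigma_0$, replace $c\sigma_0$ by $(c+\|A_1\|)\sigma_0$ in (4).

## 3 Optimization Guarantees

We keep the three assumptions of LEC, each required for all values of its arguments.

**Assumption 1 (strong convexity and smoothness of $L$).** For some $0<\mu_L\le\nu_L$,

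$$
\frac{\mu_L}2\|w'-w\|^2\le L(w')-L(w)-\langle\nabla L(w),w'-w\rangle\le\frac{\nu_L}2\|w'-w\|^2.
$$

**Assumption 2 (smoothness of $G$).** For some $\nu_G\ge0$, the Jacobian $DG$ satisfies

$$
\|G(z')-G(z)-DG(z)(z'-z)\|\le\frac{\nu_G}2\|z'-z\|^2.
$$

**Assumption 3 (near-isometry of $G$).** For some $0<\iota_G\le\kappa_G$,

$$
\iota_G\|z'-z\|\le\|G(z')-G(z)\|\le\kappa_G\|z'-z\|.
$$

Fix a solution $v^*=(w^*,z^*)$ of (1) and a corresponding dual variable $\lambda^*$, so that

$$
w^*=G(z^*),\qquad -\lambda^*\in\nabla L(w^*)+\partial R(w^*),\qquad DG(z^*)^\top\lambda^*\in\partial H(z^*). \tag{5}
$$

The error and the Lagrangian gap are

$$
V(v)=\frac{\|w-w^*\|^2}\alpha+\frac{\|z-z^*\|^2}\beta,\qquad
\Delta(v,\lambda)=\mathcal L_\rho(w,z,\lambda)+R(w)+H(z)-F(v^*).
$$

The initial gap is $\Delta_0=\Delta(v_0,\lambda_0)$. It includes the regularizers, as in Appendix C of LEC.

The step-size condition of LEC involves $\sup_t\|A_t\|$. Let $a$ be an upper bound on this quantity; we explain below how to obtain one in advance. Define

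$$
\begin{gathered}
\ell=\lambda_{\max}+\|\lambda^*\|,\qquad \omega=\nu_G(\lambda_{\max}+\rho a),\\
\mu_\rho=\mu_L-2\rho,\qquad \mu'_\rho=\frac{\rho\iota_G^2}2-\nu_G\|\lambda^*\|,\qquad
m=\min\{\alpha\mu_\rho,\ \beta(\mu'_\rho-2\omega)\}.
\end{gathered} \tag{6}
$$

**Theorem 1 (guarantees for linearized ADMM).** *Let Assumptions 1–3 hold, and suppose that*

$$
\alpha\le\frac1{\nu_L+\rho},\qquad \beta\le\frac1{2\rho\kappa_G^2},\qquad m>0. \tag{7}
$$

*Then, for every $\eta\in(0,m/3]$ and every $t\ge0$, the iterates (3) satisfy*

$$
\frac{\|w_t-w^*\|^2}\alpha+\frac{\|z_t-z^*\|^2}\beta\le\frac4m(1-\eta)^t\Delta_0+\frac{12\ell^2}{m\rho}, \tag{8}
$$

$$
\|w_t-G(z_t)\|^2\le\frac{4(1-\eta)^t\Delta_0}\rho+\frac{12\ell^2}{m\rho^2}. \tag{9}
$$

*For $t\ge\frac2m\log\frac2m$, the coefficient $4/m$ in (8) can be replaced by $2$.*

The proof is in Appendices A–C. We first relate the result to the original statement.

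**The printed theorem:** The constants specified in the proof of LEC are

$$
\eta_\rho=\min\Big\{\frac{\alpha\mu_\rho}{32},\frac{\beta\mu'_\rho}{16}\Big\},\qquad
\bar\eta_\rho=\frac{3(\lambda_{\max}^2+\|\lambda^*\|^2)}{\eta_\rho},\qquad
\widetilde\eta_\rho=4\bar\eta_\rho+8(\lambda_{\max}^2+\|\lambda^*\|^2). \tag{10}
$$

With $a=\sup_t\|A_t\|$, their conditions read

$$
\alpha\le\frac1{\nu_L+\rho},\qquad
\beta\le\frac1{\omega+2\rho\kappa_G^2+2\alpha\rho^2\kappa_G^2},\qquad
\sqrt{\max\{2\alpha\sigma_0,\ \beta(\omega'_\rho+4\sigma_0\kappa_G^2)\}}\le2\eta_\rho, \tag{11}
$$

where $\omega'_\rho=\nu_G(\lambda_{\max}+\rho)/2$. The last condition is imposed in their Appendix C and is the source of their upper bound on $\sigma_0$. They assert (8) and (9) with $\eta=\eta_\rho$, with additive terms $\bar\eta_\rho/\rho$ and $\widetilde\eta_\rho/\rho^2$, and with $2$ in place of $4/m$ for all $t$.

**The two corrections:** The coefficient $2$ comes from a step that bounds $1/\alpha$ by $\mu_\rho$, although $1/\alpha>\mu_\rho$. The formula for $\omega'_\rho$ comes from a step in their Appendix E where a factor $\|A_t\|$ is lost after Hölder's inequality. Restoring this factor gives $\omega'_\rho=\omega/2$; the printed value is adequate when $a\le1$. Both slips affect the statement itself, as we show in Appendix D.

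**Proposition 1.** *Under Assumptions 1–3 and (11), with the constants (10):*

*(i) The error bound with coefficient $2$ can fail at $t=0$, even for linear $G$. In general the coefficient must be at least $1/m$.*

*(ii) With the printed value of $\omega'_\rho$, the error bound can fail whatever the coefficient, even when $\nu_G/\iota_G^2$ is arbitrarily small.*

**Recovering the original constants:** Assume (11) with $\omega'_\rho\ge\omega/2$. Then $\mu_\rho,\mu'_\rho>0$ and $\beta\mu'_\rho\le1/4$, so

$$
\beta\omega\le8\eta_\rho^2\le\frac{(\beta\mu'_\rho)^2}{32}\le\frac{\beta\mu'_\rho}{128}.
$$

It follows that $m\ge\frac12\min\{\alpha\mu_\rho,\beta\mu'_\rho\}\ge8\eta_\rho$. Thus (7) holds, $\eta=\eta_\rho$ is admissible, and $12\ell^2/m\le\bar\eta_\rho\le\widetilde\eta_\rho$. Theorem 1 therefore gives the feasibility bound of LEC exactly as printed. It gives their error bound with the corrected coefficient for all $t$, and exactly as printed after the initial phase.

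**The example regime:** LEC single out the case $\mu_L\gg\rho$ and $\iota_G^2\gg\nu_G$. Concretely, suppose that $\mu_L\ge4\rho$ and $\nu_G(\ell+\rho a)\le\rho\iota_G^2/8$. Then $\mu_\rho\ge\mu_L/2$ and $\mu'_\rho-2\omega\ge\rho\iota_G^2/4$. For $\alpha=1/(\nu_L+\rho)$ and $\beta=1/(3\rho\kappa_G^2)$, we obtain, up to universal factors,

$$
\frac m3\asymp\min\Big\{\frac{\mu_L}{\nu_L},\frac{\iota_G^2}{\kappa_G^2}\Big\},\qquad
\frac{12\ell^2}m\asymp\ell^2\max\Big\{\frac{\nu_L}{\mu_L},\frac{\kappa_G^2}{\iota_G^2}\Big\}.
$$

These are the orders stated by LEC, who suppress the dependence on the dual variables.

**Choosing $a$ in advance:** The proof of (9) at time $t$ uses $\|A_i\|\le a$ only for $i<t$. By induction, any $a\ge0$ satisfying (7) and

$$
a^2\ge\frac{4\max\{\Delta_0,0\}}\rho+\frac{12\ell^2}{m\rho^2}
$$

automatically bounds every $\|A_t\|$. If $\mu_L>2\rho$ and the step sizes obey (7), such an $a$ exists for all sufficiently small $\nu_G$, the other quantities being fixed.

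## 4 Related Work

The algorithm, the assumptions and the form of the theorem are due to LEC, and we know of no other proof of their result. Our growth estimate (16) is the first half of their Lemma 7, which we reprove in a few lines. Their comparison along a segment follows the analysis of composite gradient methods by Nesterov (2013). Lemma 2 below replaces that argument, together with their Lemma 6 and the second half of their Lemma 7.

Our tools come from convex optimization. Inequality (21) is the standard three-point inequality for proximal steps (Chen and Teboulle, 1993; Beck and Teboulle, 2009). For linear $G$, the $z$-part of our distance (12) is the quadratic form of $\beta^{-1}I-\rho G^\top G$, familiar from linearized ADMM (He and Yuan, 2012). The closest precedents for Lemma 2 are the estimates for alternating proximal steps with a convex quadratic coupling, due to Chambolle and Pock (2015) and, for penalty methods, Tran-Dinh (2019). What we add is that the underlying cancellation survives a nonlinear $G$, and that it yields both bounds of LEC.

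Other work on nonlinear constraints proves different guarantees. Cohen, Hallak and Teboulle (2022) and El Bourkhissi and Necoara (2025) establish convergence of ADMM variants to first-order points. Nguyen, Jagatap and Hegde (2021) use assumptions on the generator close to those of LEC to analyze Langevin dynamics.

## A Proof of Theorem 1

Put $b=\ell^2/\rho$. By (7), $m\le1/4$ and $\omega\le\rho\iota_G^2$. By (4), both $\|\lambda_t-\lambda^*\|$ and $\|\lambda_t-\lambda_0\|$ are at most $\ell$. We measure distances by

$$
Q(v,v')=\frac{\|w-w'\|^2}{2\alpha}+\frac{\|z-z'\|^2}{2\beta}-\frac\rho2\|G(z)-G(z')\|^2,\qquad
E_t=Q(v^*,v_t)+\frac\omega2\|z_t-z^*\|^2. \tag{12}
$$

Assumption 3, together with $2\rho\kappa_G^2\le1/\beta$ and $\omega\le\rho\iota_G^2$, gives

$$
\tfrac14V(v_t)\le E_t\le\tfrac12V(v_t). \tag{13}
$$

Since also $\rho\le1/\alpha$, we have $Q(v,v')\ge\frac\rho2(\|w-w'\|^2+\kappa_G^2\|z-z'\|^2)$. Hence, for every $\theta>0$,

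$$
\ell\big(\|w-w'\|+\kappa_G\|z-z'\|\big)\le2\sqrt{b\,Q(v,v')}\le\theta\,Q(v,v')+\frac b\theta. \tag{14}
$$

The following two lemmas are proved in Appendices B and C.

**Lemma 2 (one step).** *For every $t$ and every $v=(w,z)$,*

$$
\Delta(v_{t+1},\lambda_t)+Q(v,v_{t+1})\le\Delta(v,\lambda_t)+Q(v,v_t)+\frac\omega2\|z-z_t\|^2. \tag{15}
$$

**Lemma 3 (growth).** *For every $v=(w,z)$ and every $\lambda$,*

$$
\Delta(v,\lambda)\ge\frac m2V(v)+\omega\|z-z^*\|^2-\frac{3\|\lambda-\lambda^*\|^2}{2\rho}, \tag{16}
$$

$$
\Delta(v,\lambda_0)\ge\frac\rho2\|A(v)\|^2-\ell\big(\|w-w^*\|+\kappa_G\|z-z^*\|\big). \tag{17}
$$

Set $\Gamma=\Delta_0+\frac32b$. By (13) and (16), $0\le mE_0\le\Gamma$. Note also that $(1+m)^{-1}\le(1+m/2)^{-1}\le1-\eta$.

**Error.** Take $v=v^*$ in (15). Since $\Delta(v^*,\lambda_t)=0$,

$$
\Delta(v_{t+1},\lambda_t)-\frac\omega2\|z_{t+1}-z^*\|^2+E_{t+1}\le E_t. \tag{18}
$$

By (16) and (13), this implies $(1+m)E_{t+1}\le E_t+\frac32b$. Iterating gives

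$$
V(v_t)\le4E_t\le\frac4m(1+m)^{-t}\,\Gamma+\frac{6b}m\le\frac4m(1-\eta)^t\Delta_0+\frac{12b}m, \tag{19}
$$

which is (8).

For the last claim of the theorem, note that $(1+m)(1-\eta)\ge1+\frac7{12}m\ge e^{m/2}$. When $t\ge\frac2m\log\frac2m$, we therefore have $\frac4m(1+m)^{-t}\le2(1-\eta)^t$. Substituting this in (19) gives $V(v_t)\le2(1-\eta)^t\Delta_0+3b+6b/m$, which suffices.

**Feasibility gap.** Freeze the dual variable at its initial value, and set

$$
P_t=\Delta(v_t,\lambda_0),\qquad \Phi_t=P_t+mE_t.
$$

Then $\Phi_0\le2\Gamma$. Taking $v=v_t$ in (15), and using Assumption 3 and (14) with $\theta=1$, we get

$$
P_{t+1}-P_t\le\langle\lambda_0-\lambda_t,A_{t+1}-A_t\rangle-Q(v_t,v_{t+1})\le b. \tag{20}
$$

Next, $\Delta$ is affine in $\lambda$, and $2\lambda_t-\lambda_0$ lies within $2\ell$ of $\lambda^*$. So (16) and (13) give

$$
\Delta(v_{t+1},\lambda_t)=\tfrac12P_{t+1}+\tfrac12\Delta(v_{t+1},2\lambda_t-\lambda_0)\ge\tfrac12\Phi_{t+1}+\frac\omega2\|z_{t+1}-z^*\|^2-3b.
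$$

With this bound, (18) yields $\frac12\Phi_{t+1}+E_{t+1}\le E_t+3b$. Multiply by $m\le1/4$ and add (20) to obtain

$$
\Big(1+\frac m2\Big)\Phi_{t+1}\le\Phi_t+2b,\qquad\text{and hence}\qquad\Phi_t\le2(1-\eta)^t\,\Gamma+\frac{4b}m.
$$

Finally, (17) and (14) with $\theta=m$ give

$$
\frac\rho2\|A_t\|^2\le\Phi_t+\frac bm\le2(1-\eta)^t\Delta_0+3b+\frac{5b}m\le2(1-\eta)^t\Delta_0+\frac{6b}m,
$$

which is (9). ∎

## B Proof of Lemma 2

Consider a step $u^+=\operatorname{prox}_{\gamma h}(u-\gamma\nabla f(u))$ with $f$ differentiable and $h$ convex. Let $B(x)=f(x)-f(u)-\langle\nabla f(u),x-u\rangle$. The point $u^+$ minimizes $f-B+h+\|\cdot-u\|^2/(2\gamma)$, and this function is $1/\gamma$-strongly convex because $f-B$ is affine. Thus, if $B(u^+)\le\|u^+-u\|^2/(2\gamma)$, then for every $x$,

$$
(f+h)(u^+)+\frac{\|x-u^+\|^2}{2\gamma}\le(f+h)(x)+\frac{\|x-u\|^2}{2\gamma}-B(x). \tag{21}
$$

We apply (21) to both primal updates, writing $\Delta(w,z)$ for $\Delta((w,z),\lambda_t)$.

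For the $z$ update, $f=\mathcal L_\rho(w_t,\cdot,\lambda_t)$. Expanding the square gives

$$
B(z)=\frac\rho2\|G(z)-G(z_t)\|^2-\big\langle\lambda_t+\rho A_t,\ G(z)-G(z_t)-DG(z_t)(z-z_t)\big\rangle.
$$

By Assumption 2, the inner product is at most $\frac\omega2\|z-z_t\|^2$ in absolute value. Since $\rho\kappa_G^2+\omega\le1/\beta$, inequality (21) applies and yields

$$
\Delta(w_t,z_{t+1})+\frac{\|z-z_{t+1}\|^2}{2\beta}\le\Delta(w_t,z)+\frac{\|z-z_t\|^2}{2\beta}-\frac\rho2\|G(z)-G(z_t)\|^2+\frac\omega2\|z-z_t\|^2. \tag{22}
$$

For the $w$ update, $f=\mathcal L_\rho(\cdot,z_{t+1},\lambda_t)$. Assumption 1 and (7) give $\frac\rho2\|w-w_t\|^2\le B(w)\le\frac1{2\alpha}\|w-w_t\|^2$, so

$$
\Delta(w_{t+1},z_{t+1})+\frac{\|w-w_{t+1}\|^2}{2\alpha}\le\Delta(w,z_{t+1})+\frac{\|w-w_t\|^2}{2\alpha}-\frac\rho2\|w-w_t\|^2. \tag{23}
$$

The only term of $\Delta(w,z)$ that involves both variables is $-\rho\langle w,G(z)\rangle$. Therefore

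$$
\begin{aligned}
\Delta(w_t,z)+\Delta(w,z_{t+1})-\Delta(w_t,z_{t+1})-\Delta(w,z)
&=\rho\langle w-w_t,\ G(z)-G(z_{t+1})\rangle\\
&\le\frac\rho2\|w-w_t\|^2+\frac\rho2\|G(z)-G(z_{t+1})\|^2.
\end{aligned} \tag{24}
$$

The sum of (22), (23) and (24) is (15). ∎

## C Proof of Lemma 3

Write $x=w-w^*$, $y=z-z^*$, $J=DG(z^*)$ and $A=A(v)$. Assumption 1, the convexity of $R$ and $H$, and (5) give

$$
\Delta(v,\lambda)\ge\frac{\mu_L}2\|x\|^2-\langle\lambda^*,x-Jy\rangle+\langle\lambda,A\rangle+\frac\rho2\|A\|^2. \tag{25}
$$

By Assumption 3, both $\|x-Jy\|$ and $\|A\|$ are at most $\|x\|+\kappa_G\|y\|$. This proves (17).

By Assumption 2, replacing $x-Jy$ by $A$ in (25) costs at most $\frac12\nu_G\|\lambda^*\|\|y\|^2$. Young's inequality, used twice, gives

$$
\langle\lambda-\lambda^*,A\rangle+\frac\rho2\|A\|^2+\frac{3\|\lambda-\lambda^*\|^2}{2\rho}\ \ge\ \frac\rho3\|A\|^2\ \ge\ \frac\rho4\|x-A\|^2-\rho\|x\|^2.
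$$

Since $\|x-A\|=\|G(z)-G(z^*)\|\ge\iota_G\|y\|$, we conclude that

$$
\Delta(v,\lambda)\ge\frac{\mu_\rho}2\|x\|^2+\frac{\mu'_\rho}2\|y\|^2-\frac{3\|\lambda-\lambda^*\|^2}{2\rho}.
$$

By (6), $\mu_\rho\ge m/\alpha$ and $\mu'_\rho\ge m/\beta+2\omega$, and (16) follows. ∎

## D Proof of Proposition 1

This appendix is not needed for Theorem 1. In both examples, take $\rho=1$, $R=H=0$, $\lambda_0=0$ and $L(w)=\frac\mu2\|w\|^2$ with a fixed $\mu\ge4$. Both generators satisfy $G(0)=0$, so $v^*=0$ and $\lambda^*=0$. The parameter $M\ge1$ will be large.

**(i)** Let $G(z)=z$ on $\mathbb R$, so that $\nu_G=0$ and $\iota_G=\kappa_G=1$. Take $\alpha\le1/(8\mu)$, $\beta=1/4$, and $\sigma_0$ small enough for (11). Then $m=\alpha(\mu-2)$. Starting from $w_0=z_0=M$, we have

$$
\Delta_0=\frac{\mu M^2}2,\qquad V(v_0)\ge\frac{M^2}\alpha=\frac2{\alpha\mu}\,\Delta_0.
$$

The constant $\bar\eta_\rho$ does not depend on $M$. Letting $M\to\infty$ shows that the coefficient of $\Delta_0$ must be at least $2/(\alpha\mu)\ge1/m>2$.

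**(ii)** Let $k=\sqrt{3\pi/2}$ and define $G:\mathbb R\to\mathbb R^2$ by

$$
G(z)=\big(z,\ kM\sin(z/M)\big).
$$

Assumptions 2 and 3 hold with $\nu_G=k/M$, $\iota_G=1$ and $\kappa_G^2=1+k^2$. Take $\alpha=1/(\mu+1)$, $\sigma_0\le1$, $z_0=3\pi M/4$ and $w_0=g:=G(z_0)$. Then

$$
DG(z_0)^\top g=\frac{3\pi M}4-\frac{k^2M}2=0.
$$

By induction in (3), $w_t$ and $\lambda_t$ remain multiples of $g$, the gradient in $z$ vanishes, and $z_t=z_0$ for all $t$.

It remains to check (11). The $w$ update is $w_{t+1}=\alpha(g-\lambda_t)$, so $\sup_t\|A_t\|\le\|g\|+\lambda_{\max}=O(M)$. Hence $\omega$ is bounded uniformly in $M$, while the printed $\omega'_\rho$ is $O(1/M)$. We can therefore fix $\beta$, and then $\sigma_0$, so that (11) holds for all large $M$.

The constants $\eta_\rho$ and $\bar\eta_\rho$ are then independent of $M$. With any coefficient, the asserted error bound would give $\limsup_tV(v_t)\le\bar\eta_\rho$. This fails for large $M$, because $V(v_t)\ge(3\pi M/4)^2/\beta$ for every $t$. ∎
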